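\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\ii}{\mathrm i}

\title{Bounded differences for volume sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $k$ points of a metric space are drawn by volume sampling, or equivalently from a determinantal point process with a projection kernel $P$. A sum over the sample can have a variance far below that of independent sampling. The general concentration inequalities for \emph{nonlinear} functions of the sample miss this gain: they give $k$ times the squared diameter of the space, as for independent points.

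We show that the gain extends to every Lipschitz statistic, for every kernel and every metric $\rho$. If replacing a sampled point $i$ by $j$ changes a statistic by at most $\rho(i,j)$, then the statistic satisfies a Bernstein-type inequality whose variance term is a Lorentz-norm version of $\sum_{i,j}|P_{ij}|^2\rho(i,j)^2$. For sums this term exceeds the true variance by at most a factor logarithmic in the gain. For trigonometric features in $m$ variables, every Lipschitz statistic has variance $O(k^{1-1/m})$, which is the optimal order. For the spherical ensemble the variance is $O(1)$.

We also prove that the cheapest matching of the sampled rows to the columns of any orthonormal basis is dominated in Laplace transform by stratified sampling, with constant one. This bounds the expected error over all Lipschitz functions by $2\sum_{i,j}|P_{ij}|^2\rho(i,j)$, with no covering numbers.
\end{abstract}

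\section{Introduction}

Consider a large data set with a distance $\rho$ between its points, and a quantity computed from a sample of $k$ of them. It could be the smallest empirical loss over a model class, the largest gap between the empirical and the full loss, or the cost of a clustering. Such quantities are nonlinear in the sample, but they change little when one sampled point moves a short distance. How tightly do they concentrate when the sample is chosen to be diverse?

The basic method for diverse sampling is \emph{volume sampling}, which picks a set of rows of a feature matrix with probability proportional to the squared volume that they span. Derezi\'nski and Warmuth \cite{DW} showed that it gives unbiased least squares estimators. Derezi\'nski, Warmuth and Hsu \cite{DWH} proved that a rescaled version has tail bounds as good as those of i.i.d.\ leverage score sampling. They needed a coupling built for that purpose, because the general inequality of Pemantle and Peres \cite{PP} was not sufficient.

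One would like a general inequality that shows when volume sampling is \emph{better} than independent sampling. For sums this is understood. If $P$ is the projection onto the span of the features, then the sum of a $1$-Lipschitz function over the sample has variance at most $\frac12\sum_{i,j}|P_{ij}|^2\rho(i,j)^2$. The weights $|P_{ij}|^2$ add up to $k$, and for a rich feature space they sit mostly on nearby pairs. For nonlinear statistics the general bound is $k\cdot\mathrm{diam}^2$, which can be larger by a factor of order $k$. The usual martingale proof does not close this gap directly, because it conditions on part of the sample, and conditioning can spread the kernel over long distances.

We prove a bounded differences inequality in which only the unconditioned kernel appears (Theorem~\ref{t:main}). In its simplest form, it says that if exchanging $i$ for $j$ changes $F$ by at most $\rho(i,j)$, then
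\begin{equation}\label{e:intro}
\Var\,F\ \le\ 16\sum_{j}\bigg(\int_0^\infty\Big(\sum_{i:\,\rho(i,j)>r}|P_{ij}|^2\Big)^{1/2}dr\bigg)^2,
\end{equation}
and there is a corresponding Bernstein-type tail bound. Thus the range of the kernel replaces the diameter of the space. We need no linearity or convexity of $F$, no assumption on the metric, and no structure in $P$.

The proof does not condition at all. It represents the distribution by the null vector of a positive semidefinite operator that moves one point at a time. All eigenvalues of this operator are integers, so the projection onto its null space is an average of its exponential over a \emph{bounded} set of complex times. Over such times the operator cannot change $F$ by much.

\paragraph{Related work.}
Pemantle and Peres \cite{PP} proved concentration of Lipschitz functions for strongly Rayleigh measures, which include volume sampling. Their result was refined and extended in \cite{GV,HS,AP}, and matrix versions appear in \cite{KS,KKS,AK}. The closest to ours is the bounded differences inequality of Adamczak and Polaczyk \cite{AP}. It covers more distributions, but it uses a weighted Hamming distance, in which exchanging $i$ for $j$ costs $\alpha_i+\alpha_j$ however close the two points are.

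For linear statistics, Breuer and Duits \cite{BD} proved a Bernstein inequality with the true variance. Bardenet and Hardy \cite{BH} used the small variance to speed up Monte Carlo integration. Bardenet, Ghosh, Simon-Onfroy and Tran \cite{BGST} extended the tail bound and obtained small coresets by covering arguments. Nonlinear results are known for special ensembles. Eigenvalues of random unitary matrices inherit concentration from the unitary group \cite{MM}. For two-dimensional Coulomb gases, \cite{CHM,GZ} control deviations above $\sqrt{k\log k}$ in our normalization. Transport distances of determinantal and hyperuniform processes on homogeneous spaces are studied in \cite{BGM,LY}. We know of no earlier bound like \eqref{e:intro} for general kernels.

Our tools are classical. We use the exterior algebra description of determinantal measures as in Lyons \cite{Lyons}, the exponential conjugation of Combes and Thomas \cite{CT} and Davies \cite{Davies}, and Bernstein's inequality for band-limited functions. Theorem~\ref{t:main} is related in spirit to concentration bounds for gapped and product quantum states \cite{KAAV,DR}.

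\paragraph{Outline and contributions.}
Section~\ref{s:setting} sets up the problem and recalls the linear case. Section~\ref{s:main} states the bounded differences inequality, discusses its sharpness and proves it. In Section~\ref{s:match} we compare volume sampling with stratified sampling, which bounds the expected uniform error, and we derive tail bounds for subsampled estimators. Section~\ref{s:open} lists what remains open.

\section{Volume sampling and Lipschitz statistics}\label{s:setting}

\subsection{Setting}

Let $U\in\C^{n\times k}$ have orthonormal columns that span the features, and let $P=UU^*$. A \emph{volume sample} for $P$ is a random $k$-subset $S$ of $[n]=\{1,\dots,n\}$ with
\[
\Pr(S)=|\det U_S|^2,
\]
where $U_S$ consists of the rows indexed by $S$. This is the determinantal point process with kernel $P$. Its marginals are the leverage scores $p_i=P_{ii}$, and the complement of $S$ is a volume sample for $I-P$ \cite{Lyons}. We assume $0<k<n$.

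Let $\rho$ be a metric on $[n]$, where distinct points may be at distance zero. A real function $F$ on $k$-subsets is a \emph{Lipschitz statistic} if
\[
\big|F(S)-F\big((S\setminus\{i\})\cup\{j\}\big)\big|\le\rho(i,j)\qquad\text{for all } S,\ i\in S,\ j\notin S .
\]
Examples include sums $\sum_{i\in S}f_i$ of a $1$-Lipschitz function, any supremum or infimum of such sums shifted by constants, and half the length of the shortest tour through $S$.

A union of independent volume samples is a volume sample for a block diagonal projection on disjoint copies of $[n]$, and a single random row is a volume sample of rank one. The setting therefore includes leveraged volume sampling \cite{DWH}, which is a volume sample together with independent leverage score draws \cite{DWH2}. Appendix~\ref{a:ext} treats other Hermitian kernels and continuous spaces.

\subsection{Linear statistics}

Fix any factorization $P=VV^*$, with columns $v_\ell$, and give each column a \emph{center} $o_\ell\in[n]$. The default choice is $V=P$ and $o_\ell=\ell$. Another is $V=U$, which is useful when the features have a well localized orthonormal basis. In every case $\sum_\ell\|v_\ell\|^2=k$ and $(I-P)v_\ell=0$. Define
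\[
\tau_\ell(r)=\sum_{i:\,\rho(o_\ell,i)>r}|V_{i\ell}|^2,\qquad
s^2=\sum_{i,\ell}|V_{i\ell}|^2\rho(o_\ell,i)^2,\qquad
\Delta=\max\{\rho(o_\ell,i):V_{i\ell}\ne0\}.
\]
The covariance between the indicators of $i\in S$ and $j\in S$ is $-|P_{ij}|^2$ for $i\neq j$. This gives the standard identity
\begin{equation}\label{e:lin}
\Var\sum_{i\in S}f_i=\frac12\sum_{i,j}|P_{ij}|^2(f_i-f_j)^2
=\sum_\ell\big\|(I-P)\big(\diag(f)-f_{o_\ell}I\big)v_\ell\big\|^2 .
\end{equation}
Applying it to each coordinate, we get for Euclidean vectors with $\|g_i-g_j\|\le\rho(i,j)$ that
\begin{equation}\label{e:vec}
\E\Big\|\sum_{i\in S}g_i-\sum_ip_ig_i\Big\|^2\le s^2 .
\end{equation}
Our goal is a bound of this size for all Lipschitz statistics.

\section{Bounded differences at the scale of the kernel}\label{s:main}

For $\lambda\in\R$, let
\[
\sigma^2(\lambda)=\sum_\ell\bigg(\int_0^\infty e^{|\lambda|r/2}\sqrt{\tau_\ell(r)}\,dr\bigg)^2 .
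\]
The following is our main result (proof in Section~\ref{s:proof}).

\begin{theorem}\label{t:main}
For any projection $P=VV^*$, any centers, any metric $\rho$ and any Lipschitz statistic $F$ of the volume sample,
\[
\Var\,F\le16\,\sigma^2(0)\qquad\text{and}\qquad
\ln\E\,e^{\lambda(F-\E F)}\le88\,\lambda^2\sigma^2(\lambda)\quad\text{for all }\lambda\in\R .
\]
\end{theorem}

\begin{corollary}\label{c:tail}
For any $b>0$, write $\sigma_b=\sigma(1/b)$. Then for all $t>0$,
\[
\Pr(F-\E F\ge t)\le\exp\Big(-\min\Big\{\frac{t^2}{352\,\sigma_b^2},\ \frac t{2b}\Big\}\Big),
\]
and the same bound holds for the lower tail.
\end{corollary}

\begin{proof}
Apply Markov's inequality with $\lambda=\min\{t/(176\sigma_b^2),1/b\}$. Then $88\lambda^2\sigma^2(\lambda)\le\lambda t/2$, so the probability is at most $e^{-\lambda t/2}$. For the lower tail use $-F$.
\end{proof}

The next proposition compares $\sigma^2$ with the linear benchmark $s^2$ (proof in Appendix~\ref{a:compare}).

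\begin{proposition}\label{p:compare}
If $s>0$, then $\sigma^2(\lambda)\le e^{|\lambda|\Delta}\sigma^2(0)$ and
\[
s^2\ \le\ \sigma^2(0)\ \le\ \min\Big\{k\Delta^2,\ \ s^2\Big(2+\frac12\ln\frac{k\Delta^2}{s^2}\Big)\Big\}.
\]
\end{proposition}

Taking $b$ to be the diameter, we recover the inequality of \cite{PP} for volume sampling up to constants. At the other end, take any function $f$, the metric $\rho(i,j)=|f_i-f_j|$ and $V=P$. By \eqref{e:lin}, the sum of $f$ over the sample has variance $s^2/2$. So for every kernel and every sum, the variance bound loses at most a constant times the logarithm of the gain $k\Delta^2/s^2$. In the next two examples the logarithm does not appear (calculations in Appendix~\ref{a:examples}).

\begin{proposition}\label{p:examples}
\leavevmode
\begin{enumerate}
\item[(a)] Let the data be a regular grid on the torus $(\R/\mathbb Z)^m$ with $N\ge q+2$ points per side, under the $\ell_\infty$ distance. Use the $k=q^m$ features $e^{2\pi\ii\langle\omega,x\rangle}$, $\omega\in\{0,\dots,q-1\}^m$. Then $\sigma^2(0)\le2m\,k^{1-1/m}$ and $\Delta\le\frac12$, and some Lipschitz statistic has variance $k^{1-1/m}/(8\pi^2)$.
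\item[(b)] Let $F$ be a symmetric function of the $k$ points of the spherical ensemble that is $1$-Lipschitz in each point. Then $\Var\,F\le32\pi$, and for an absolute constant $c>0$,
\[
\Pr(|F-\E F|\ge t)\le2\exp\big(-c\min\{t^2,\,t\sqrt k\}\big).
\]
\end{enumerate}
\end{proposition}

In both settings the bound of \cite{PP} on the variance has order $k$, and independent sampling attains that order.

\subsection{Proof of Theorem \ref{t:main}}\label{s:proof}

Let $\Lambda^k$ be the $k$-th exterior power of $\C^n$, with its standard orthonormal basis indexed by $k$-subsets. The wedge product $\psi$ of the columns of $U$ is a unit vector with entries $\psi_S=\det U_S$. We identify a function on subsets with the corresponding diagonal matrix, so that $\E F=\psi^*F\psi$.

For $v\in\C^n$, let $B(v):\Lambda^k\to\Lambda^{k+1}$ be the map $u\mapsto v\wedge u$. Its entry $B(v)_{T,S}$ is $\pm v_i$ if $T=S\cup\{i\}$, and is zero if $S\not\subset T$. Put
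\[
B_\ell=B(v_\ell),\qquad H=\sum_\ell B_\ell^*B_\ell .
\]

\begin{lemma}\label{l:H}
We have $\|B(v)\|\le\|v\|$. The eigenvalues of $H$ are nonnegative integers, and its null space is spanned by $\psi$. Consequently $B_\ell\psi=0$ for all $\ell$, and
\begin{equation}\label{e:contour}
\psi\psi^*=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-(\pi+\ii\theta)H}\,d\theta .
\end{equation}
\end{lemma}

\begin{proof}
For an $n\times n$ matrix $A$, define $\widehat A$ on $\Lambda^k$ by
\[
\widehat A(x_1\wedge\dots\wedge x_k)=\sum_{a=1}^kx_1\wedge\dots\wedge Ax_a\wedge\dots\wedge x_k .
\]
This is linear in $A$. The wedge products of $k$ vectors from any orthonormal basis of $\C^n$ form an orthonormal basis of $\Lambda^k$. If $\|v\|=1$, choose a basis that contains $v$. Then $\widehat{vv^*}$ projects onto the products that contain $v$, and $B(v)^*B(v)$ projects onto the others. By scaling, every $v$ satisfies $\|B(v)\|\le\|v\|$ and $B(v)^*B(v)=\|v\|^2I-\widehat{vv^*}$.

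Summing over $\ell$ gives $H=kI-\widehat P$. Now choose a basis that extends the columns of $U$. A product that contains $a$ of these columns is an eigenvector of $H$ with eigenvalue $k-a$, and only $\psi$ has $a=k$. Finally, the average of $e^{-(\pi+\ii\theta)j}$ over $\theta$ is $1$ for $j=0$ and $0$ for any other integer $j$, which gives \eqref{e:contour}.
\end{proof}

We will show that conjugation by $e^{\lambda F/2}$ barely changes $B_\ell$. Taking absolute values of the entries would replace the $\ell_2$ norm of $v_\ell$ by its $\ell_1$ norm. The following form of Bernstein's inequality keeps the cancellations.

\begin{lemma}\label{l:band}
Let $M$ be a matrix and let $\alpha,\beta$ be real diagonal matrices such that $|\alpha_T-\beta_S|\le h$ whenever $M_{T,S}\ne0$. Then $\|e^\alpha Me^{-\beta}-M\|\le(e^h-1)\|M\|$.
\end{lemma}

\begin{proof}
We may assume $h>0$. For a function $\varphi$, let $M[\varphi]$ have entries $M_{T,S}\,\varphi(\alpha_T-\beta_S)$. For real $\omega$ we have $M[e^{\ii\omega x}]=e^{\ii\omega\alpha}Me^{-\ii\omega\beta}$, so $\|M[\sin\omega x]\|\le\|M\|$. The Fourier series of the triangle wave gives
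\[
x=\frac{8h}{\pi^2}\sum_{a\ge0}\frac{(-1)^a}{(2a+1)^2}\sin\frac{(2a+1)\pi x}{2h}\qquad\text{for }|x|\le h ,
\]
and the absolute values of the coefficients sum to $h$. Hence $\|M[x]\|\le h\|M\|$. The matrix $M[x]$ satisfies the same hypothesis as $M$, so $\|M[x^j]\|\le h^j\|M\|$ by induction. Now sum the power series of $e^x-1$.
\end{proof}

Since $B_\ell$ maps $k$-subsets to $(k+1)$-subsets, we need a version of $F$ on the larger sets. We use a different one for each column:
\[
F_\ell(T)=\min_{j\in T}\big\{F(T\setminus\{j\})+\rho(o_\ell,j)\big\}.
\]
It satisfies
\begin{equation}\label{e:ref}
|F_\ell(T)-F(T\setminus\{i\})|\le\rho(o_\ell,i)\qquad\text{for all }i\in T .
\end{equation}
The upper bound on $F_\ell(T)$ comes from taking $j=i$. For the lower bound, note that every $j\in T$ has
\[
F(T\setminus\{j\})+\rho(o_\ell,j)\ge F(T\setminus\{i\})-\rho(i,j)+\rho(o_\ell,j)\ge F(T\setminus\{i\})-\rho(o_\ell,i).
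\]

\begin{lemma}\label{l:conj}
Let $E_\ell(\lambda)=e^{\lambda F_\ell/2}B_\ell\,e^{-\lambda F/2}-B_\ell$. Then $\sum_\ell\|E_\ell(\lambda)\|^2\le4\lambda^2\sigma^2(\lambda)$.
\end{lemma}

\begin{proof}
Fix $\ell$ and $\lambda\neq0$. Let $w_i=e^{|\lambda|\rho(o_\ell,i)/2}-1$, and let $R(y)=(\sum_{i:\,w_i>y}|V_{i\ell}|^2)^{1/2}$. For $a\in\mathbb Z$, let $v^{(a)}$ be the restriction of $v_\ell$ to the coordinates with $2^{a-1}<w_i\le2^a$.

The map $v\mapsto B(v)$ is linear. By \eqref{e:ref}, coordinates with $w_i=0$ contribute nothing to $E_\ell(\lambda)$, and Lemma~\ref{l:band} applies to $M=B(v^{(a)})$ with $\alpha=\lambda F_\ell/2$, $\beta=\lambda F/2$ and $h=\ln(1+2^a)$. Since $\|B(v^{(a)})\|\le\|v^{(a)}\|\le R(2^{a-1})$ and $R$ is nonincreasing,
\[
\|E_\ell(\lambda)\|\le\sum_a2^aR(2^{a-1})\le4\sum_a\int_{2^{a-2}}^{2^{a-1}}R(y)\,dy
=2|\lambda|\int_0^\infty e^{|\lambda|r/2}\sqrt{\tau_\ell(r)}\,dr .
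\]
The last step substitutes $y=e^{|\lambda|r/2}-1$. Square and sum over $\ell$.
\end{proof}

\paragraph{The variance.}
As $\lambda\to0$, the matrix $2E_\ell(\lambda)/\lambda$ tends to $F_\ell B_\ell-B_\ell F$. Lemma~\ref{l:H} gives $I-\psi\psi^*\preceq H$ and $B_\ell\psi=0$. Therefore
\[
\Var\,F=(F\psi)^*(I-\psi\psi^*)(F\psi)\le\sum_\ell\|B_\ell F\psi\|^2
=\sum_\ell\|(F_\ell B_\ell-B_\ell F)\psi\|^2\le16\,\sigma^2(0).
\]

\paragraph{The Laplace transform.}
Let $\kappa=4\lambda^2\sigma^2(\lambda)$ and $H_\lambda=e^{\lambda F/2}He^{-\lambda F/2}$. Inserting $e^{-\lambda F_\ell/2}e^{\lambda F_\ell/2}$ between $B_\ell^*$ and $B_\ell$, we get
\[
H_\lambda=\sum_\ell\big(B_\ell+E_\ell(-\lambda)\big)^*\big(B_\ell+E_\ell(\lambda)\big).
\]
Let $u$ be a unit vector, and put $h=u^*Hu=\sum_\ell\|B_\ell u\|^2$. By Cauchy--Schwarz and Lemma~\ref{l:conj},
\[
|u^*H_\lambda u-h|\le2\sqrt{h\kappa}+\kappa .
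\]
For $z=\pi+\ii\theta$ with $|\theta|\le\pi$, we have $|z|\le\sqrt2\,\pi$. Minimizing over $h\geq0$ in the second step below,
\[
\operatorname{Re}\,(z\,u^*H_\lambda u)\ \ge\ \pi h-\sqrt2\,\pi\big(2\sqrt{h\kappa}+\kappa\big)\ \ge\ -(2+\sqrt2)\pi\kappa\ \ge\ -11\kappa .
\]
Thus $u_t=e^{-tzH_\lambda}u$ satisfies $\frac{d}{dt}\|u_t\|^2\le22\kappa\|u_t\|^2$, and so $\|e^{-zH_\lambda}\|\le e^{11\kappa}$. Conjugating \eqref{e:contour} by $e^{\lambda F/2}$ now gives
\[
\big\|e^{\lambda F/2}\psi\big\|\,\big\|e^{-\lambda F/2}\psi\big\|
=\big\|e^{\lambda F/2}\psi\psi^*e^{-\lambda F/2}\big\|
\le\frac1{2\pi}\int_{-\pi}^\pi\big\|e^{-(\pi+\ii\theta)H_\lambda}\big\|\,d\theta\le e^{11\kappa}.
\]
The square of the left side is $\E e^{\lambda F}\cdot\E e^{-\lambda F}$. By Jensen's inequality $\E e^{-\lambda F}\ge e^{-\lambda\E F}$, so $\ln\E e^{\lambda(F-\E F)}\le22\kappa=88\lambda^2\sigma^2(\lambda)$. \qed

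\section{Stratified sampling: a natural comparison}\label{s:match}

Theorem~\ref{t:main} controls a statistic around its mean. For uniform error bounds we also need the mean, which we obtain from a second comparison.

Each column of $U$ defines a probability distribution $(|U_{i\ell}|^2)_{i\in[n]}$. By \emph{stratified sampling} we mean drawing one row from each of these $k$ distributions independently. When the columns have disjoint supports, this is the same as volume sampling. In general a volume sample does not come with an assignment of its rows to columns, but the best assignment is as cheap as in the stratified sample.

\begin{theorem}\label{t:match}
Let $c(i,\ell)$ be arbitrary real costs, and let $C(S)=\min_\pi\sum_\ell c(\pi(\ell),\ell)$, where $\pi$ ranges over the bijections $[k]\to S$. Then
\[
\E\,e^{C(S)}\le\prod_{\ell=1}^k\ \sum_{i=1}^n|U_{i\ell}|^2e^{c(i,\ell)} .
\]
\end{theorem}

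\begin{proof}
Let $z=1+\ii\theta$, where $\theta$ is a standard Cauchy variable. For every $x\ge0$ we have $\E_\theta\,e^{zx}=e^xe^{-|x|}=1$. Let $U(z)$ have entries $U_{i\ell}\,e^{zc(i,\ell)/2}$. Expanding the determinant gives
\[
e^{-zC(S)/2}\det U(z)_S=\sum_\pi\operatorname{sgn}(\pi)\Big(\prod_\ell U_{\pi(\ell),\ell}\Big)e^{zx_\pi},
\qquad x_\pi=\frac12\Big(\sum_\ell c(\pi(\ell),\ell)-C(S)\Big)\ge0 .
\]
The mean of this expression over $\theta$ is $\det U_S$. By Jensen's inequality,
\[
|\det U_S|^2\,e^{C(S)}\le\E_\theta|\det U(z)_S|^2 .
\]
By Cauchy--Binet, the sum of $|\det U(z)_S|^2$ over $S$ is $\det(U(z)^*U(z))$. By Hadamard's inequality this is at most the product of the squared column norms of $U(z)$. For every $\theta$, that product is the claimed bound.
\end{proof}

The corresponding bound on $\E\,C(S)$ can also be deduced from the stochastic domination theorem of Lyons \cite{Lyons}, by adding one column at a time. Theorem~\ref{t:match} gives all exponential moments.

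A localized orthonormal basis may not exist, but two independent samples together always have one that is as localized as $P$. Let $W(S,S')$ be the minimum total length of a matching between $S$ and $S'$, and let
\[
D(S)=\sup_{f\ 1\text{-Lipschitz}}\Big|\sum_{i\in S}f_i-\sum_ip_if_i\Big| .
\]

\begin{corollary}\label{c:match}
If $S,S'$ are independent volume samples and $\lambda\ge0$, then
\[
\E\,e^{\lambda D(S)}\le\E\,e^{\lambda W(S,S')}\le\exp\Big(2\sum_{i,j}|P_{ij}|^2\big(e^{\lambda\rho(i,j)}-1\big)\Big).
\]
In particular, $\E\,D(S)\le\E\,W(S,S')\le2\sum_{i,j}|P_{ij}|^2\rho(i,j)$.
\end{corollary}

\begin{proof}
By Kantorovich duality, $W(S,S')$ is the supremum of $\sum_{i\in S}f_i-\sum_{i\in S'}f_i$ over $1$-Lipschitz $f$. So $D(S)\le\E_{S'}W(S,S')$, and the first inequality follows from Jensen's inequality.

The $2n\times n$ matrix $\widetilde U=\binom{P}{I-P}$ has orthonormal columns, and $\widetilde U\widetilde U^*$ is block diagonal with blocks $P$ and $I-P$. Its volume sample is therefore $S$ in the top block together with $[n]\setminus S'$ in the bottom block. Give row $i$ of either block the cost $c(i,\ell)=\lambda\rho(i,\ell)$. For any $1$-Lipschitz $f$, every assignment of the sampled rows to the $n$ columns costs at least
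\[
\lambda\Big(\sum_{i\in S}f_i+\sum_{i\notin S'}f_i-\sum_{\ell=1}^nf_\ell\Big)=\lambda\Big(\sum_{i\in S}f_i-\sum_{i\in S'}f_i\Big).
\]
Hence the minimum cost is at least $\lambda W(S,S')$. In Theorem~\ref{t:match}, column $\ell$ contributes the factor $1+2\sum_i|P_{i\ell}|^2(e^{\lambda\rho(i,\ell)}-1)$, and $1+x\le e^x$ gives the second inequality. The bound on the mean follows by letting $\lambda\to0$.
\end{proof}

For $k=1$ we have $\E\,W(S,S')=\sum_{i,j}|P_{ij}|^2\rho(i,j)$, so the constant $2$ cannot be reduced below $1$.

\subsection{Tail bounds for subsampled estimators}

Assume that all $p_i>0$. Fix $b>0$ and $\delta\in(0,1)$, and let
\[
\eta=20\,\sigma_b\sqrt{\ln(2/\delta)}+2b\ln(2/\delta).
\]
Consider any family of nonnegative losses $f_w(i)$, with total loss $L(w)=\sum_if_w(i)$ and subsampled loss $L_S(w)=\sum_{i\in S}f_w(i)/p_i$. Suppose that each function $i\mapsto f_w(i)/p_i$ is $\gamma$-Lipschitz. After division by $\gamma$, both
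\[
\inf_wL_S(w)\qquad\text{and}\qquad\sup_w|L_S(w)-L(w)|
\]
are Lipschitz statistics. By Corollary~\ref{c:tail}, each is within $\gamma\eta$ of its mean with probability at least $1-\delta$. By Corollary~\ref{c:match}, the mean of the second is at most $2\gamma\sum_{i,j}|P_{ij}|^2\rho(i,j)$. Neither statement depends on the size of the family.

For least squares we obtain a multiplicative bound. Let $X\in\R^{n\times d}$ have full column rank, let $f_w(i)=(x_i^\top w-y_i)^2$, and let $w^*$ and $w_S$ minimize $L$ and $L_S$. Write $z_i=(X^\top X)^{-1/2}x_i$ and $r=y-Xw^*$. The projection $P$ used for sampling may come from a richer set of features than $X$.

\begin{corollary}\label{c:ls}
Suppose that for all $i,j$,
\[
\Big\|\frac{z_iz_i^\top}{p_i}-\frac{z_jz_j^\top}{p_j}\Big\|_F\le\alpha\,\rho(i,j),\qquad
\Big\|\frac{r_iz_i}{p_i}-\frac{r_jz_j}{p_j}\Big\|\le\beta\,\|r\|\,\rho(i,j).
\]
If $\alpha\eta\le\frac12$, then $L(w_S)\le(1+4\beta^2\eta^2)\,L(w^*)$ with probability at least $1-\delta$.
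\end{corollary}

\begin{proof}
If $\|g_i-g_j\|\le\rho(i,j)$, then $\|\sum_{i\in S}g_i-\sum_ip_ig_i\|$ is a Lipschitz statistic. Its mean is at most $s\le\sigma_b$ by \eqref{e:vec} and Proposition~\ref{p:compare}. Since $\sqrt{352}+1/\sqrt{\ln2}<20$, Corollary~\ref{c:tail} shows that it exceeds $\eta$ with probability at most $\delta/2$.

Let $M=\sum_{i\in S}z_iz_i^\top/p_i$ and $g=\sum_{i\in S}r_iz_i/p_i$. Their means are $I$ and $0$. So with probability at least $1-\delta$, both $\|M-I\|_F\le\alpha\eta\le\frac12$ and $\|g\|\le\beta\eta\|r\|$. As in \cite{DWH}, the Pythagorean theorem then gives $L(w_S)-L(w^*)=\|M^{-1}g\|^2\le4\beta^2\eta^2L(w^*)$.
\end{proof}

For example, take the sampling of Proposition~\ref{p:examples}(a), where $p_i=k/n$. If $\sqrt n\,z_i$ and $\sqrt n\,r_i/\|r\|$ are bounded and Lipschitz with fixed constants, then $\alpha,\beta=O(1/k)$. The relative excess loss is then $O\big(k^{-1-1/m}\ln(2/\delta)+k^{-2}\ln^2(2/\delta)\big)$. Unlike the bound of \cite{DWH}, this uses smoothness of the responses, and $w_S$ need not be unbiased.

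\section{Conclusion}\label{s:open}

We showed that the variance reduction of volume sampling extends from sums to all Lipschitz statistics, with exponential tails and with no assumption on the kernel or the metric. We also bounded the cost of matching a volume sample by that of a stratified sample.

We leave three questions open. First, we do not know whether $\sigma^2(0)$ can be replaced by $s^2$, which would remove the logarithm in Proposition~\ref{p:compare}. Second, both proofs use determinants, and we do not know whether the theorems hold for all strongly Rayleigh measures with the negated covariances in place of $|P_{ij}|^2$. Third, Theorem~\ref{t:main} uses one metric for all samples, as McDiarmid's inequality does. An analogue of Talagrand's inequality, in which the metric may depend on the sample, would sharpen the bounds for suprema.

\appendix

\section{Proof of Proposition \ref{p:compare}}\label{a:compare}

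Let $a_\ell=\|v_\ell\|^2$, $J_\ell=\int_0^\infty\sqrt{\tau_\ell(r)}\,dr$ and $s_\ell^2=\int_0^\infty2r\,\tau_\ell(r)\,dr$. Then $\sum_\ell a_\ell=k$, $\sum_\ell J_\ell^2=\sigma^2(0)$ and $\sum_\ell s_\ell^2=s^2$.

The function $\tau_\ell$ is nonincreasing, is at most $a_\ell$, and vanishes for $r\ge\Delta$. This gives $\sigma^2(\lambda)\le e^{|\lambda|\Delta}\sigma^2(0)$ and $\sigma^2(0)\le k\Delta^2$. Monotonicity also gives $r\sqrt{\tau_\ell(r)}\le\int_0^r\sqrt{\tau_\ell}$, so
\[
s_\ell^2\le\int_0^\infty2\sqrt{\tau_\ell(r)}\Big(\int_0^r\sqrt{\tau_\ell}\Big)dr=J_\ell^2 .
\]

For the last bound, discard the columns with $s_\ell=0$, since they have $J_\ell=0$. Split $J_\ell$ at $r_0=s_\ell/\sqrt{a_\ell}\le\Delta$, and apply Cauchy--Schwarz to the second part:
\[
J_\ell\le r_0\sqrt{a_\ell}+s_\ell\Big(\int_{r_0}^\Delta\frac{dr}{2r}\Big)^{1/2}
=s_\ell\bigg(1+\frac12\sqrt{\ln\frac{a_\ell\Delta^2}{s_\ell^2}}\bigg).
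\]
Hence $J_\ell^2\le2s_\ell^2+\frac12s_\ell^2\ln(a_\ell\Delta^2/s_\ell^2)$. By concavity of the logarithm, $\sum_\ell s_\ell^2\ln(a_\ell\Delta^2/s_\ell^2)\le s^2\ln(k\Delta^2/s^2)$. \qed

\section{Other kernels and continuous spaces}\label{a:ext}

\paragraph{Hermitian kernels.}
Let $S$ be determinantal with kernel $0\preceq K\preceq I$, and let $R=(K-K^2)^{1/2}$. Then
\[
P=\begin{pmatrix}K&R\\R&I-K\end{pmatrix}
\]
is a projection, and $S$ is distributed as the part of its volume sample that lies in the first block. Suppose that $F$ is defined on all subsets, changes by at most $\rho(i,j)$ under an exchange, and changes by at most $\Delta_0\ge\max\rho$ when a point is deleted. Place all rows of the second block at one new point, at distance $\Delta_0$ from all the others. Then $F$ is a Lipschitz statistic for $P$, and Theorem~\ref{t:main} applies.

For $V=P$ and $r<\Delta_0$, the new point adds $(R^2)_{jj}$ to $\tau_j(r)$ in the first block, and $\tau_j(r)=(R^2)_{jj}$ in the second block. Since $\tr R^2=\Var|S|$, we get
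\[
\sigma^2(0)\le2\sigma_K^2(0)+3\Delta_0^2\,\Var|S|,
\]
where $\sigma_K^2(0)$ is the sum in \eqref{e:intro} with $K$ in place of $P$.

\paragraph{Continuous spaces.}
Let $(\Omega,\rho)$ be a compact metric space with a probability measure $\nu$. Let $\phi_1,\dots,\phi_k$ be continuous and orthonormal in $L^2(\nu)$, and put $K(x,y)=\sum_a\phi_a(x)\overline{\phi_a(y)}$. The volume sample has density $|\det(\phi_a(x_j))|^2/k!$ with respect to $\nu^k$. For a symmetric $F$ that is $1$-Lipschitz in each argument, Theorem~\ref{t:main} holds with
\[
\sigma^2(\lambda)=\int_\Omega\Big(\int_0^\infty e^{|\lambda|r/2}\sqrt{\tau_x(r)}\,dr\Big)^2d\nu(x),\qquad
\tau_x(r)=\int_{\rho(x,y)>r}|K(x,y)|^2\,d\nu(y).
\]

To prove this, take finitely supported probability measures $\nu_n$ that converge weakly to $\nu$, and orthonormalize the $\phi_a$ in $L^2(\nu_n)$. The Gram matrices tend to $I$, so the resulting kernels $K_n$ converge to $K$ uniformly. Apply Theorem~\ref{t:main} to
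\[
P_{ij}=\sqrt{\nu_n(x_i)\nu_n(x_j)}\,K_n(x_i,x_j).
\]
The randomly ordered volume samples converge weakly and $F$ is continuous, so the left sides of the two inequalities converge.

For the right sides, fix $\epsilon>0$ and a continuous $\chi$ with $\mathbf 1_{t>0}\le\chi(t)\le\mathbf 1_{t>-\epsilon}$. By equicontinuity, $\int\chi(\rho(x,y)-r)|K_n(x,y)|^2d\nu_n(y)$ converges uniformly in $x\in\Omega$ and $r\in[0,\operatorname{diam}\Omega]$. Its limit is continuous and is at most $\tau_x(r-\epsilon)$. Let $n\to\infty$, and then let $\epsilon\to0$ using dominated convergence.

\section{Proof of Proposition \ref{p:examples}}\label{a:examples}

\paragraph{Part (a).}
Take $V=P$, and let $n=N^m$. For grid points whose difference is $t\in(-\frac12,\frac12]^m$,
\[
|P_{ij}|^2=\frac1{n^2}\prod_{a=1}^mG(t_a),\qquad G(t)=\Big|\sum_{\omega=0}^{q-1}e^{2\pi\ii\omega t}\Big|^2\le\frac1{4t^2}.
\]
On the one-dimensional grid, $\frac1N\sum_tG(t)=q$, and
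\[
\frac1N\sum_{|t|>r}G(t)\le\frac N2\sum_{a>rN}\frac1{a^2}\le\frac1r .
\]
A union bound over the $m$ coordinates gives $\tau_j(r)\le mq^{m-1}/(nr)$. Since $\Delta\le\frac12$,
\[
\sigma^2(0)\le mq^{m-1}\Big(\int_0^{1/2}r^{-1/2}dr\Big)^2=2m\,k^{1-1/m}.
\]

For the lower bound, take the $1$-Lipschitz function $f(x)=\cos(2\pi x_1)/(2\pi)$. Multiplication by $f$ shifts each frequency by $\pm1$ in the first coordinate, with coefficient $1/(4\pi)$. Exactly $2q^{m-1}$ of these shifts leave the feature space, and they land on distinct frequencies because $N\geq q+2$. By \eqref{e:lin} applied with the Fourier basis, the sum of $f$ over the sample has variance $2q^{m-1}/(4\pi)^2=k^{1-1/m}/(8\pi^2)$.

\paragraph{Part (b).}
The spherical ensemble \cite{Kr} is the determinantal process on the unit sphere of $\R^3$, with normalized area $\nu$, whose rank $k$ projection kernel satisfies
\[
|K(x,y)|^2=k^2\big(1-|x-y|^2/4\big)^{k-1}.
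\]
To have continuous features, as Appendix~\ref{a:ext} requires, lift the process by the Hopf map to the unit sphere of $\C^2$. There the features are the homogeneous polynomials of degree $k-1$, and we let $\rho$ be the chordal distance between the images in $\R^3$.

A cap of chordal radius $r$ has area $r^2/4$, so
\[
\tau_x(r)=k(1-r^2/4)_+^k\le ke^{-kr^2/4}.
\]
Substituting $y=r\sqrt k$ gives
\[
\sigma(\lambda)\le\int_0^\infty\exp\Big(\frac{|\lambda|y}{2\sqrt k}-\frac{y^2}8\Big)dy .
\]
Hence $\sigma^2(0)\le2\pi$ and $\sigma^2(\sqrt k)\le8\pi e$. Apply Theorem~\ref{t:main}, and Corollary~\ref{c:tail} with $b=k^{-1/2}$. \qed

\end{document}
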